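# The Price of Pooling in Amortized Optimal Control: Sharp Scaling Laws for Encoding Smooth Moving Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural operator of Xu, Han and Lai encodes each component of an environment separately, averages the codes, and decodes a control. We determine how accurate this design can be with a code of dimension $p$, assuming neither low intrinsic dimension nor regularity of the optimal control. We consider single-integrator navigation in $\mathbb R^D$, $D\ge2$, with time-dependent obstacle fields in a sufficiently large $C^r$ ball, $r\ge2$. For continuous encoders, unrestricted decoders and at least two components, the optimal worst-case excess cost is of exact order
$$p^{-\min\left\{\frac{r}{D+\eta},\ \frac{2r+1-\eta}{2D+2}\right\}},\qquad \eta=\frac1{r+1}.$$
Mean pooling attains this rate, and no other aggregation of the codes improves it. The rate is polynomially better than that of point sampling. When $r(D-1)\ge2D$, it is polynomially worse than the rate $p^{-r/D}$ of encoding the whole environment at once. For $r\ge3$ we also determine, up to logarithms, the rate of finite-precision encoders fitted to the task distribution.

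## 1 Introduction

An amortized controller replaces repeated trajectory optimization by one learned map from environments to controls. Xu, Han and Lai [1] analyze such maps when initial states and environments lie on manifolds of dimensions $d$ and $k$, and the optimal control has Hölder smoothness $s+\alpha$. Their bound uses networks of width $\widetilde O(\epsilon^{-(d+k)/(s+\alpha)})$ to reach excess cost $\epsilon$. It gives no rate that is uniform in $k$, and it does not account for compressing the environment before the network reads it.

Their implementation does compress. It embeds obstacles one at a time and averages the embeddings, with self-attention suggested as an alternative [1, Section 6]. Information lost at this stage cannot be recovered by more data or a larger decoder. We ask for the best scaling law in the embedding dimension that holds regardless of $k$.

The answer depends on how many trajectories the *other* components can make optimal. An encoder that sees the whole environment need only describe it along a $D$-parameter family of curves. An encoder that sees one component must prepare for an infinite-dimensional family of $C^{r+1}$ curves. The entropy exponent $1/(r+1)$ of that family appears in the exact rate.

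### 1.1 Problem Setup

We use the navigation model of [1, Section 6.1] with moving barriers and unit horizon. Fix $w\ge0$. For $x_0\in\mathcal X=[-1,1]^D$ and $u\in L^2([0,1];\mathbb R^D)$, let
$$J_B(x_0,u)=\int_0^1\Big(\tfrac12|u(t)|^2+B(t,x(t))\Big)dt+w|x(1)|^2,\qquad \dot x=u,\quad x(0)=x_0 .$$
Write $V(B,x_0)=\min_uJ_B(x_0,u)$. The *excess cost* is $\Delta_B(x_0,u)=J_B(x_0,u)-V(B,x_0)$. Its mean over tasks is the excess risk studied in [1].

**Major Contributions.** Define
$$\beta(\eta)=\min\Big\{\frac r{D+\eta},\ \frac{2r+1-\eta}{2D+2}\Big\}.$$
Under Assumption 1 below, we prove matching upper and lower bounds on the exponent $\beta$ in the error $p^{-\beta}$ for four representations.

| Representation | Exponent | $D=2,\ r=4$ |
|---|---|---|
| Point values | $r/(D+1)$ | $4/3$ |
| **Separate continuous encoding** | $\beta(1/(r+1))$ | $22/15$ |
| Separate finite-precision encoding fitted to the distribution ($r\ge3$) | $\beta(0)$ | $3/2$ |
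| Joint continuous encoding ($r(D-1)\ge2D$) | $r/D$ | $2$ |

The third row concerns mean excess cost and holds up to logarithms. The other rows concern worst-case excess cost and hold up to constants.

### 1.2 Structure of the Paper

Section 2 defines the operators and Section 3 states the results. Section 4 proves the main theorem and its corollaries. Section 5 treats joint and fitted encoders, and Section 6 discusses earlier work.

## 2 Methodology

Let $\mathcal B$ be the set of $C^r$ functions on $[0,1]\times\mathbb R^D$ whose partial derivatives of orders $0,\dots,r$ are bounded by $\Lambda$. It carries the uniform topology. An environment is an average
$$B=\frac1{N_b}\sum_{j=1}^{N_b}B_j,\qquad B_j\in\mathcal B .$$
For example, two components may represent walls and pedestrians. Following the architecture in [1], we consider
$$\mathcal G(B_1,\dots,B_{N_b},x_0)(t)=g_1\Big(x_0,\,t,\,\frac1{N_b}\sum_{j=1}^{N_b}g_2(B_j)\Big).\tag{1}$$
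The *encoder* $g_2:\mathcal B\to\mathbb R^p$ is continuous. The *decoder* $g_1$ is any map returning an $L^2$ control. Set
$$\mathcal E_{N_b}(p)=\inf_{g_1,g_2}\ \sup_{B_1,\dots,B_{N_b}\in\mathcal B,\ x_0\in\mathcal X}\Delta_B\big(x_0,\mathcal G(B_1,\dots,B_{N_b},x_0)\big).$$
The case $N_b=1$ is joint encoding. We measure only the code dimension and do not bound the sizes of $g_1$ and $g_2$.

## 3 Scaling Law of the Encoding Error

**Assumption 1.** The integers $D$ and $r$ are at least $2$, and $\Lambda\ge\Lambda_0(D,r,w)$ for a sufficiently large constant $\Lambda_0$.

The last condition admits problems with several optimal routes. Constants in $\lesssim$ and $\asymp$ may depend on $D,r,w,\Lambda$, but never on $p$ or $N_b$. Put $\beta_*=\beta(1/(r+1))$.

**Theorem 1 (Separate encoding).** Under Assumption 1, for all $N_b\ge2$ and $p\ge1$,
$$\mathcal E_{N_b}(p)\asymp p^{-\beta_*}.$$
Moreover:

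1. For every continuous $g_2$ and every $x_0\in\mathcal X$, there are two environments with the same list $(g_2(B_j))_j$ on which every control has average excess cost $\gtrsim p^{-\beta_*}$.
2. There is one continuous $g_2$ such that, for every Borel task distribution, some ReLU network $g_1$ has mean excess cost $\lesssim p^{-\beta_*}$.

Statement 1 covers every aggregation of the codes, including self-attention. Two further results follow from the proof.

**Corollary 1 (Point values).** Under Assumption 1, if $g_2$ must consist of evaluations at $p$ fixed points, the optimal worst-case excess cost is $\asymp p^{-r/(D+1)}$ for every $N_b\ge1$.

**Corollary 2 (Gaussian bumps).** Under Assumption 1, fix $p$, $x_0\in\mathcal X$ and $\sigma_0>0$. Consider bumps $h\,\mathcal N(x;c+vt,\sigma_0^2I)$ with arbitrary parameters $(h,c,v)\in\mathbb R^{2D+1}$, so heights may have either sign. For all sufficiently large $N_b$ and every continuous $g_2:\mathbb R^{2D+1}\to\mathbb R^p$, there are two sums of $N_b$ bumps that lie in $\mathcal B$ and have the same mean-pooled code, and on which every control has average excess cost $\gtrsim p^{-\beta_*}$.

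The exponent improves when the encoder sees the whole environment.

**Theorem 2 (Joint encoding).** Under Assumption 1, if $r(D-1)\ge2D$, then $\mathcal E_1(p)\asymp p^{-r/D}$.

In Theorem 1 a single encoder serves all tasks. To model an encoder fitted to a distribution, we replace continuity by finite precision. Fix an integer $s\ge r$ and require every coordinate of $g_2$ to lie in $p^{-s}\mathbb Z\cap[-p^s,p^s]$. Define
$$\mathcal E^{\rm fit}_{N_b}(p)=\sup_\nu\inf_{g_1,g_2}\mathbb E_\nu\,\Delta_B(x_0,\mathcal G),$$
where $\nu$ ranges over Borel task distributions and $g_1,g_2$ are Borel.

**Theorem 3 (Fitted encoding).** Under Assumption 1, if $r\ge3$, $N_b\ge2$ and $p\ge2$, then
$$(p\log p)^{-\beta(0)}\lesssim\mathcal E^{\rm fit}_{N_b}(p)\lesssim p^{-\beta(0)}(\log p)^{\beta(0)+2},$$
with constants also depending on $s$.

These results do not contradict [1, Theorem 2], whose manifold and control-regularity assumptions we do not impose. They identify what the architecture (1) can achieve without those assumptions.

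## 4 Proof of Main Theorem

Write $I_\gamma h=\int_0^1h(t,\gamma(t))\,dt$ and $\eta=1/(r+1)$. For the upper bound, we find one $p$-dimensional linear space that approximates every $B\in\mathcal B$ in all relevant path integrals. Such approximations survive averaging. For the lower bound, we find fields $\pm h$ with the same code and a curve along which $h$ has a large integral. The remaining components then make that curve tie with a route that avoids $h$.

Minimizers of $J_B$ exist by the direct method and satisfy
$$\ddot x=\nabla B(t,x),\qquad \dot x(1)=-2w\,x(1).\tag{2}$$
Comparison with $u=0$ bounds their energy. By (2), there is a constant $R$ such that every optimal trajectory with $B\in\mathcal B$ and $x_0\in\mathcal X$ has $C^{r+1}$ norm at most $R-2$. Here the norm is the maximum over coordinates and derivatives. Let $\mathcal C$ be the $C^{r+1}$ ball of radius $R$, and put
$$Q=[0,1]\times[-R,R]^D,\qquad \|h\|_{\mathcal C}=\sup_{\gamma\in\mathcal C}|I_\gamma h| .$$

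We use three published results. In them $g$ is a standard Gaussian vector and $\omega(K)=\mathbb E\sup_{a\in K}a\cdot g$.

- **Entropy.** The logarithm of the $\rho$-covering number of $\mathcal C$ in the uniform norm is $\lesssim\rho^{-\eta}$ [10]. Dudley's inequality bounds $\omega(K)$ by $C\int_0^\infty\sqrt{\log N(K,\rho)}\,d\rho$, where $N(K,\rho)$ is the Euclidean covering number [8].
- **The $M^*$ bound** [8, Theorem 9.4.2]. For a bounded symmetric $K\subset\mathbb R^N$ and $m\ge1$, some subspace $F$ of codimension at most $m$ has $|a|\le C\omega(K)/\sqrt m$ for all $a\in K\cap F$.
- **Dvoretzky–Milman** [9]. Let $\Phi\le L|\cdot|$ be a norm on a Euclidean space $F$, and let $M=\mathbb E\Phi(g)$. On some subspace of dimension at least $\lfloor c(M/L)^2\rfloor$, one has $\Phi(b)\ge M|b|/(2\sqrt{\dim F})$.

### 4.1 Approximation Along All Paths

**Lemma 1.** There is a linear space $E\subset C(Q)$ of dimension at most $p$ such that $\inf_{e\in E}\|B-e\|_{\mathcal C}\lesssim p^{-\beta_*}$ for all $B\in\mathcal B$.

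*Proof.* Divide each side of $Q$ into $2^j$ equal parts. Let $\Pi_j$ be continuous Lagrange interpolation on this mesh, of degree $r-1$ in each variable. Its nodal basis $\phi_{j,i}$ has $N_j\asymp2^{j(D+1)}$ elements. The spaces are nested and $\|B-\Pi_jB\|_\infty\lesssim2^{-jr}$, so
$$(\Pi_j-\Pi_{j-1})B=\sum_ib_{j,i}\phi_{j,i},\qquad |b_{j,i}|\lesssim2^{-jr}.\tag{3}$$

Put $a_j(\gamma)=(I_\gamma\phi_{j,i})_i$. Each basis function is bounded, is $O(2^j)$-Lipschitz, and has time support of length $O(2^{-j})$. Only $O(1)$ of them are nonzero at any point. Cauchy–Schwarz in time therefore gives, for curves with graphs in $Q$,
$$\|a_j(\gamma)\|_\infty\lesssim2^{-j},\qquad |a_j(\gamma)|\lesssim2^{-j/2},\qquad |a_j(\gamma)-a_j(\gamma')|\lesssim2^{j/2}\|\gamma-\gamma'\|_\infty.\tag{4}$$
Let $K_j$ be the closed convex hull of $\pm a_j(\mathcal C)$. Convex hulls preserve $\omega$, so
$$\omega(K_j)\lesssim\int_0^{C2^{-j/2}}(2^{j/2}/\rho)^{\eta/2}d\rho\lesssim2^{-j(1-\eta)/2}.$$
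Take $F_j$ from the $M^*$ bound, of codimension at most $m_j$. By the minimax theorem and (3),
$$\inf_{e\in F_j^\perp}\max_{a\in K_j}a\cdot(b_j-e)=\max_{a\in K_j\cap F_j}a\cdot b_j\lesssim\frac{2^{-j\kappa}}{\sqrt{m_j}},\qquad \kappa=r-\frac{D+\eta}2 .\tag{5}$$
Since $0<\eta<1$ and $r,D$ are integers, $\kappa\ne0$.

Choose $j_0\le j_1$ with $2^{j_0(D+1)}\asymp2^{j_1(D+\eta)}\asymp p$. Let $j_*=j_0$ if $\kappa>0$ and $j_*=j_1$ otherwise. Keep $\Pi_{j_0}B$, discard the levels above $j_1$, and apply (5) for $j_0<j\le j_1$ with $m_j=\lceil p(1+|j-j_*|)^{-2}\rceil$. This uses a space of dimension $O(p)$ that does not depend on $B$. The error is at most a constant times
$$2^{-j_1r}+p^{-1/2}2^{-j_*\kappa}\sum_{l\ge0}(1+l)2^{-l|\kappa|}\lesssim p^{-\beta_*}.$$
Finally, replace $p$ by a small constant multiple of itself, taking $E=\{0\}$ for bounded $p$. ∎

### 4.2 Environments with Prescribed Optimal Routes

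Fix $x_0$ and omit it from the notation. Let $U=(1/8,7/8)\times(-4,4)^D$. For $\zeta\in C_c^\infty(U)$, a *flow line* is a solution $\gamma:[1/8,7/8]\to[-4,4]^D$ of $\dot\gamma=\nabla\zeta(t,\gamma)$. Constants in Sections 4.2 and 4.3 do not depend on $\Lambda$.

**Lemma 2.** There is a smooth, compactly supported $B_\zeta$ with $\|B_\zeta\|_{C^r}\lesssim(1+\|\zeta\|_{C^{r+1}})^2$ such that
$$J_{B_\zeta}(u)\ge\frac12\int_{1/8}^{7/8}|u-\nabla\zeta(t,x)|^2dt\quad\text{for all }u,\tag{6}$$
and every flow line extends to a trajectory from $x_0$ of cost zero. For every flow line $\gamma$, every $h\in C_c^\infty(U)$ and every $u$,
$$\Delta_{B_\zeta+h}(u)+\Delta_{B_\zeta-h}(u)\ge|I_\gamma h|.\tag{7}$$

*Proof.* We use a classical calibration argument. Choose a smooth concave $\varphi$ on $[0,1]$ with $\varphi(t)=16t$ near $0$, $\varphi=1$ on $[1/8,7/8]$, $\varphi(1)>0$ and $\dot\varphi(1)=-2w\varphi(1)$. Let $o(t)=x_0$ for $t\le1/2$ and $o(t)=0$ otherwise. Put
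$$W=\frac{\dot\varphi}{2\varphi}|x-o(t)|^2+\zeta .$$
The two terms have disjoint time supports, so
$$\widehat B:=\partial_tW+\tfrac12|\nabla W|^2=\frac{\ddot\varphi}{2\varphi}|x-o(t)|^2+\partial_t\zeta+\tfrac12|\nabla\zeta|^2.\tag{8}$$
Along any trajectory, $\frac12|u|^2+\widehat B=\frac12|u-\nabla W|^2+\frac d{dt}W$. We have $W(1,x)=-w|x|^2$, and $0\le W(t,x(t))\le\frac12\int_0^t|u|^2$ for small $t$. Hence $J_{\widehat B}(u)=\frac12\int_0^1|u-\nabla W|^2$.

Obtain $B_\zeta$ by multiplying the first term on the right of (8) by a smooth spatial cutoff with values in $[0,1]$ that equals $1$ on $[-4,4]^D$. That term is nonpositive, so $B_\zeta\ge\widehat B$, and (6) follows.

Extend a flow line by $x_0+\varphi(t)(\gamma(1/8)-x_0)$ before time $1/8$, and by $\varphi(t)\gamma(7/8)$ after time $7/8$. The extension stays in $[-4,4]^D$ and solves $\dot x=\nabla W$, so its cost is zero.

The constant curve $(4,\dots,4)$ is a flow line that avoids $U$. Thus $V(B_\zeta\pm h)\le\min\{0,\pm I_\gamma h\}$. Together with $J_{B_\zeta+h}+J_{B_\zeta-h}=2J_{B_\zeta}\ge0$, this gives (7). ∎

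### 4.3 Fields That the Encoder Cannot Distinguish

Divide $[1/3,2/3]$ into $S$ *slots* $[t_l,t_l+\tau]$, where $\tau=1/(3S)$. Let $0<\sigma\le\lambda\le\tau/100$. Fix $\psi\in C_c^\infty((-2,2)^{D+1})$ with values in $[0,1]$ and equal to $1$ on $[-1,1]^{D+1}$. For $i=(i_0,i')\in\mathbb Z\times\mathbb Z^D$ with $(i_0\lambda,i'\sigma)\in[1/3,2/3]\times[-2,2]^D$, put
$$\psi_i(t,x)=\psi(t/\lambda-i_0,\ x/\sigma-i'),\qquad h_b=\sigma^r\sum_ib_i\psi_i .$$
There are $N\asymp\lambda^{-1}\sigma^{-D}$ indices. The field $h_b$ is supported in $[0.3,0.7]\times[-2.1,2.1]^D$, and $\|h_b\|_{C^k}\lesssim\sigma^{r-k}\|b\|_\infty$ for $k\le r$.

Fix $\xi\in C_c^\infty((0,1))$ with values in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. The *detour* in slot $l$ is $\xi_l(t)=10\sigma\,\xi((t-t_l)/\tau)$. Choose independently and uniformly a slot $l$, a point $y\in[-1,1]^D$ and a velocity $v\in[-\sigma/\lambda,\sigma/\lambda]^D$. With $\ell(t)=y+vt$, define the random vector $a=a(\ell,l)\in\mathbb R^N$ by
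$$a_i=I_{\ell+\xi_le_1}\psi_i-I_\ell\psi_i .$$

**Lemma 3.** Always $|a|^2\asymp\tau\lambda$. The matrix $\Sigma=\mathbb E\,aa^\top$ has Hilbert–Schmidt norm $\|\Sigma\|_{\rm HS}\lesssim\tau\lambda/\sqrt N$. When $S=1$, the same bounds hold for the vector $a_i=I_\ell\psi_i$.

*Proof.* We have $|a_i|\le4\lambda$. If $a_i\ne0$, then $i_0\lambda$ is within $2\lambda$ of slot $l$, and
$$|\ell(i_0\lambda)-i'\sigma|_\infty\le14\sigma.\tag{9}$$
So $O(\tau/\lambda)$ entries are nonzero, and $|a|^2\lesssim\tau\lambda$.

For $\gtrsim\tau/\lambda$ values of $i_0$, the interval $[i_0\lambda-2\lambda,i_0\lambda+2\lambda]$ lies in the middle half of the slot. For each of them, choose $i'$ with $|\ell(i_0\lambda)-i'\sigma|_\infty\le\sigma/2$. Then $I_\ell\psi_i\ge\lambda$, while the detour misses the support of $\psi_i$. Hence $|a|^2\gtrsim\tau\lambda$.

Now fix $i$ and $j$. The slot condition for $i$ has probability $O(\tau)$. Given $v$, condition (9) has probability $O(\sigma^D)$. If (9) holds for both $i$ and $j$, then
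$$|v(j_0-i_0)\lambda-(j'-i')\sigma|_\infty\le28\sigma .$$
This condition on $v$ has probability $\lesssim(1+|i_0-j_0|)^{-D}$, and it forces $|i'-j'|_\infty\le28+|i_0-j_0|$. Therefore
$$|\Sigma_{ij}|\lesssim\lambda^2\tau\sigma^D(1+|i-j|)^{-D}\asymp\frac{\tau\lambda}N(1+|i-j|)^{-D}.$$
The sum of $(1+|k|)^{-2D}$ over $\mathbb Z^{D+1}$ converges because $D\ge2$. This gives the Hilbert–Schmidt bound. Each step also applies to $a_i=I_\ell\psi_i$ when $S=1$. ∎

**Lemma 4.** For every $p$, the parameters $S,\sigma,\lambda$ can be chosen with the following property. For every continuous $f:[-1,1]^N\to\mathbb R^p$, there are $b\in[-1,1]^N$, $\zeta\in C_c^\infty(U)$ and a flow line $\gamma$ of $\zeta$ with
$$f(b)=f(-b),\qquad \|\zeta\|_{C^{r+1}}\lesssim1,\qquad |I_\gamma h_b|\gtrsim p^{-\beta_*}.$$

*Proof.* Take $S\ge4$, $\sigma=\tau^{r+1}$ and $\lambda\in\{\sigma,\tau/100\}$.

*Step 1: a large subspace that detours detect.* Put $\Phi(b)=\mathbb E|a\cdot b|$. For a large constant $L$, let $F$ be the span of the eigenvectors of $\Sigma$ with eigenvalues in $(0,L\tau\lambda/N]$. By Lemma 3, the larger eigenvalues sum to at most
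$$\frac{N\|\Sigma\|_{\rm HS}^2}{L\tau\lambda}\lesssim\frac{\tau\lambda}L,$$
whereas $\operatorname{tr}\Sigma\asymp\tau\lambda$. The orthogonal projection $P_F$ thus satisfies $\mathbb E|P_Fa|^2\gtrsim\tau\lambda$. Since $|a|\lesssim\sqrt{\tau\lambda}$, also $\mathbb E|P_Fa|\gtrsim\sqrt{\tau\lambda}$.

On $F$, the function $\Phi$ is a norm with
$$\Phi(b)\le\sqrt{L\tau\lambda/N}\,|b|,\qquad \mathbb E\Phi(g)=\sqrt{2/\pi}\,\mathbb E|P_Fa|\gtrsim\sqrt{\tau\lambda}.$$
For large $S$, Dvoretzky–Milman gives a subspace $F'$ of dimension $n\ge c_0N$ on which $\Phi(b)\gtrsim\sqrt{\tau\lambda/N}\,|b|$. Choose the smallest such $S$ with $c_0N\ge2p$. Then $N\asymp p$.

*Step 2: a collision with many saturated coordinates.* Let $K$ be the union of the faces of dimension at most $p$ of the polytope $F'\cap[-1,1]^N$. It is symmetric. It is also $(p-1)$-connected, being the $p$-skeleton of a contractible complex. Extending over successive hemispheres and reflecting gives an odd continuous map $\mathbb S^p\to K$.

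The Borsuk–Ulam theorem now gives $b\in K$ with $f(b)=f(-b)$. A point on a face of dimension at most $p$ has at least $n-p$ coordinates equal to $\pm1$. Thus $|b|^2\gtrsim N$ and $\Phi(b)\gtrsim\sqrt{\tau\lambda}$.

*Step 3: combining the detours.* Some line $\ell$ satisfies
$$\sum_l|a(\ell,l)\cdot b|\ge S\Phi(b)\gtrsim\sqrt{\lambda/\tau}.$$
For a set $A$ of slots, put $\xi_A=\sum_{l\in A}\xi_l$ and $\gamma_A=\ell+\xi_Ae_1$. Let $A_+$ and $A_-$ be the sets of slots where $a(\ell,l)\cdot b$ is positive and negative, respectively. The detours have disjoint supports, so
$$I_{\gamma_{A_+}}h_b-I_{\gamma_{A_-}}h_b=\sigma^r\sum_l|a(\ell,l)\cdot b| .$$
One of these two sets, call it $A$, has
$$|I_{\gamma_A}h_b|\gtrsim\sigma^r\sqrt{\lambda/\tau}.\tag{10}$$

*Step 4: making the curve a flow line.* Fix $\chi_1\in C_c^\infty(U)$ equal to $1$ on $[1/4,3/4]\times[-3,3]^D$. Fix $\Psi\in C_c^\infty((-1,1)^D)$ with $\Psi(z)=z_1$ on $[-1/2,1/2]^D$. Set
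$$\zeta(t,x)=\chi_1(t,x)\,v\cdot x+\tau\dot\xi_A(t)\,\Psi\Big(\frac{x-\ell(t)}\tau\Big).$$
Derivatives of order $k$ of the second term are $O(\sigma\tau^{-k})$. Since $\sigma=\tau^{r+1}$, we get $\|\zeta\|_{C^{r+1}}\lesssim1$. Since $0\le\xi_A\le\tau/10$, we have $\nabla\zeta(t,\gamma_A)=v+\dot\xi_Ae_1=\dot\gamma_A$ on $[1/4,3/4]$. This solution continues to a flow line $\gamma$ with $I_\gamma h_b=I_{\gamma_A}h_b$.

It remains to evaluate (10), using $\tau=\sigma^\eta$ and $N\asymp p$. For $\lambda=\tau/100$, we have $N\asymp\sigma^{-(D+\eta)}$ and the bound is $\asymp p^{-r/(D+\eta)}$. For $\lambda=\sigma$, we have $N\asymp\sigma^{-(D+1)}$ and the bound is $\asymp p^{-(2r+1-\eta)/(2D+2)}$. Use the choice with the smaller exponent. ∎

### 4.4 Proof of Theorem 1

*Lower bound.* Apply Lemma 4 to $f(b)=g_2(h_b)$. Put $m=\lfloor N_b/2\rfloor$ and $\theta=m/N_b\in[1/3,1/2]$. Let $m$ components all equal $h_b$ in the first environment, and all equal $-h_b$ in the second. In both, let the other components equal $B_\zeta/(1-\theta)$.

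All components lie in $\mathcal B$ if $\Lambda_0$ is large enough. The environments are $B_\zeta\pm\theta h_b$, and their lists of codes agree. Inequality (7) proves statement 1 and the lower bound.

*Upper bound.* Let $E$ be the space in Lemma 1, and let $\delta\asymp p^{-\beta_*}$ exceed its error. The restrictions of $\mathcal B$ are precompact in $C(Q)$. Cover them by finitely many open $\delta$-balls with centers $B^{(i)}\in\mathcal B$, and take a subordinate continuous partition of unity $\pi_i$. Choose $e_i\in E$ with $\|B^{(i)}-e_i\|_{\mathcal C}\le\delta$. Identifying $E$ with a subspace of $\mathbb R^p$, set
$$g_2(B)=\sum_i\pi_i(B)e_i .$$
Each component is approximated within $2\delta$. Hence the pooled code $e\in E$ satisfies $\|B-e\|_{\mathcal C}\le2\delta$.

The optimal controls of all tasks are precompact in the uniform norm. Choose a finite $\delta$-net $u_1,u_2,\dots$ among them. From any $x_0\in\mathcal X$, their trajectories lie in $\mathcal C$. Since $J_B$ is Lipschitz on bounded subsets of $L^2$, one of them has excess cost $O(\delta)$. Let the decoder return the first $u_i$ minimizing $J_e(x_0,u_i)$. This loses at most a further $4\delta$, which proves the upper bound.

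This decoder has the form $\sum_i\mathbf 1_{Z_i}(x_0,e)u_i(t)$ with Borel sets $Z_i$, and its inputs are bounded. Given a task distribution, approximate the indicators in mean by continuous functions with values in $[0,1]$. Then approximate the resulting continuous decoder uniformly by a ReLU network. The mean cost changes by an arbitrarily small amount, which proves statement 2. ∎

### 4.5 Proofs of the Corollaries

*Corollary 1.* For the upper bound, record the nodal values of the finest $\Pi_j$ with $N_j\le p$, and use the decoder above. For bounded $p$, use $u=0$.

For the lower bound, take $S=1$, $\lambda=\sigma$ and $N\asymp p$ with $N\ge2\cdot4^{D+1}p$. At least half of the $\psi_i$ vanish at all sample points. Set $b_i=1$ for those indices and $b_i=0$ otherwise. Then $\iint h_b\gtrsim\sigma^r$, so $I_\gamma h_b\gtrsim\sigma^r\asymp p^{-r/(D+1)}$ for some constant curve $\gamma$. Apply (7) with $\zeta=0$ and all components equal to $B_0\pm h_b$. ∎

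*Corollary 2.* We first show that finite sums of bumps approximate any smooth compactly supported field in $C^r$. A continuous functional $T$ on $C^r_0([0,1]\times\mathbb R^D)$ is a finite sum of derivatives of finite measures. Suppose it annihilates all bumps. Taking the Fourier transform in the center $c$ gives $T(e^{-ik\cdot(x-vt)})=0$ for all $k,v\in\mathbb R^D$. The continuous function $\widehat T$ thus vanishes wherever the spatial frequency is nonzero, and hence everywhere. Hahn–Banach gives the claim.

For fixed $p$ and $x_0$, the fields $B_\zeta$ arising in Lemma 4 lie in a compact subset of $C^r$. They and the $\psi_i$ can therefore be approximated, to any fixed tolerance, with a bounded number of bumps. Pad with bumps of height zero to reach $N_b$.

The bumps approximating $h_b$ have heights linear in $b$, so the sum $f(b)$ of their codes is continuous. Apply Lemma 4 to $f$, and then (7). Choose the tolerance so that the total approximation error is a sufficiently small multiple of $p^{-\beta_*}$. ∎

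## 5 Extension to Joint and Fitted Encoders

### 5.1 Proof of Theorem 2

*Lower bound.* Choose $\sigma\asymp p^{-1/D}$ and $p+1$ points $y_i\in[-1,1]^D$ that are $4\sigma$-separated in the maximum norm. In this proof, put
$$h_b=\sigma^r\sum_ib_i\,\psi\big(20(t-\tfrac12),\,(x-y_i)/\sigma\big).$$
Borsuk–Ulam on $\{\|b\|_\infty=1\}$ gives $b$ with $g_2(B_0+h_b)=g_2(B_0-h_b)$. Some $|b_i|$ equals $1$, and the constant curve $\gamma=y_i$ has $|I_\gamma h_b|\gtrsim\sigma^r$. Apply (7) with $\zeta=0$.

*Upper bound.* We may assume $p$ is large. Take $\sigma\asymp p^{-1/(D+1)}$ and $\delta\asymp p^{-1/D}$. Glue the Taylor polynomials of $B$ of degree $r-1$ on a $\sigma$-grid with a smooth partition of unity. The result $\widetilde B$ satisfies
$$\|B-\widetilde B\|_{C^k}\lesssim\sigma^{r-k}\quad(k\le r),\qquad \|\widetilde B\|_{C^{r+1}}\lesssim\sigma^{-1}.$$
For $y\in[-R,R]^D$, let $\gamma_y$ solve (2) for $\widetilde B$ with $\gamma_y(1)=y$. These curves stay in a fixed box $Q'\supset Q$. By the variational equations, their $y$-derivatives are $O(1)$ up to order $r-1$, and $O(\sigma^{-1})$ at order $r$.

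The code consists of the Taylor coefficients that determine $\widetilde B$ on $Q'$, and the values $I_{\gamma_y}B$ for $y$ on a $\delta$-grid. With suitable constants it has at most $p$ entries. It is continuous, since uniform convergence in $\mathcal B$ implies $C^{r-1}$ convergence. The decoder picks any $B'\in\mathcal B$ with the given code and returns an optimal control for $(B',x_0)$.

The fields $B$ and $B'$ give the same curves $\gamma_y$. Their difference $h=B-B'$ has $|\nabla h|\lesssim\sigma^{r-1}$ on $Q'$. The function $y\mapsto I_{\gamma_y}h$ has bounded $C^r$ norm, because in the chain rule the derivatives of order $r$ of $\gamma_y$ are multiplied only by $\nabla h$. It vanishes on the grid, so it is $O(\delta^r)$ on $[-R,R]^D$.

By Grönwall's inequality, any optimal trajectory $\gamma$ for $B$ or $B'$ is within $O(\sigma^{r-1})$ of $\gamma_{\gamma(1)}$. Hence $|I_\gamma h|\lesssim\delta^r+\sigma^{2r-2}$. The excess cost is at most the sum of two such terms. The hypothesis $r(D-1)\ge2D$ gives $\sigma^{2r-2}\lesssim p^{-r/D}$. ∎

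### 5.2 Proof of Theorem 3

*Lower bound.* Use Section 4.3 with $S=1$, $\lambda\in\{\sigma,1/300\}$ and $a_i=I_\ell\psi_i$. Fix a smooth $\chi_2\ge0$ that is supported in $[1/4,3/4]\times[-3,3]^D$ and equals $1$ on $[0.3,0.7]\times[-2.5,2.5]^D$. With $\zeta=\chi_1\,v\cdot x$, put $B^\ell=B_\zeta+\chi_2|x-\ell(t)|^2$. We claim that, for small $\sigma$ and $\|b\|_\infty\le1$,
$$0\le\min\{0,I_\ell h_b\}-V(B^\ell+h_b)\lesssim\sigma^{2r-2}.\tag{11}$$
The flow line through $\ell$ and the constant flow line $(4,\dots,4)$ give the first inequality. For the second, take any trajectory $x$, put $z=x-\ell$, and use (6). There are three cases.

- If $x$ misses the support of $h_b$, its cost is nonnegative.
- If $x$ stays in $[-2.5,2.5]^D$ during $[0.3,0.7]$, then $J_{B^\ell}\ge\int_{0.3}^{0.7}(\frac12|\dot z|^2+|z|^2)\gtrsim\|z\|_\infty^2$, with the norm taken on that interval. Also $|I_xh_b-I_\ell h_b|\lesssim\sigma^{r-1}\|z\|_\infty$. So the total cost is at least $I_\ell h_b-C\sigma^{2r-2}$.
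- Otherwise $x$ crosses the shell $2.1\le|x|_\infty\le2.5$ during $[0.3,0.7]$. There $|z|\ge1/3$, so $\frac12|\dot z|^2+|z|^2\gtrsim|\dot x|$. Hence $J_{B^\ell}\gtrsim1$, and the total cost is nonnegative for small $\sigma$.

This proves (11).

Draw $b$ uniformly from $\{\pm1\}^N$, independently of $\ell$. With $m$ and $\theta$ as in Section 4.4, take $m$ components equal to $h_b$ and the rest equal to $B^\ell/(1-\theta)$. The code $Z=g_2(h_b)$ takes at most $e^H$ values, where $H=p\log(2p^{2s}+1)\asymp p\log p$.

Put $\bar b=\mathbb E[b\mid Z]$. The output control depends only on $(Z,\ell)$, and $J_B$ is affine in $B$. Its conditional mean cost is therefore at least $V(B^\ell+\theta h_{\bar b})$. By (11) and $\min\{0,t\}=(t-|t|)/2$,
$$\mathbb E\Delta\ge\frac{\theta\sigma^r}2\Big(\mathbb E|a\cdot b|-\mathbb E|a\cdot\bar b|\Big)-C\sigma^{2r-2}.\tag{12}$$
Khintchine's inequality and Lemma 3 give $\mathbb E|a\cdot b|\gtrsim\sqrt\lambda$.

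Consider a value of $Z$ with probability $q>0$ and conditional mean $\mu$. Jensen's inequality gives $e^{|\mu|^2}\le q^{-1}\mathbb Ee^{\mu\cdot b}\le q^{-1}e^{|\mu|^2/2}$. Hence $G=\mathbb E\,\bar b\bar b^\top$ has trace at most $2H$. Also $0\preceq G\preceq I$, so
$$\mathbb E(a\cdot\bar b)^2=\operatorname{tr}(\Sigma G)\le\|\Sigma\|_{\rm HS}\sqrt{2H}\lesssim\lambda\sqrt{H/N}.$$
Choose $N\asymp H$ with $N/H$ sufficiently large. Since $2r-2>r+\frac12$, (12) yields $\mathbb E\Delta\gtrsim\sigma^r\sqrt\lambda$. The two choices of $\lambda$ give $H^{-(2r+1)/(2D+2)}$ and $H^{-r/D}$. Neither distribution depends on the encoder.

*Upper bound.* We may assume $p$ is large. Use the notation of Lemma 1, now with $n\asymp p/\log p$ and $2^{j_0(D+1)}\asymp2^{j_1D}\asymp n$. For each level $j_0<j\le j_1$, draw $n$ indices independently and uniformly. Encode a component by its nodal values at level $j_0$ and its sampled coefficients $b_{j,i}$, all rounded to $p^{-s}\mathbb Z$. With suitable constants there are at most $p$ entries. By linearity, pooling gives the same data for $B$ within $p^{-s}$.

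Estimate $I_\gamma B$ by
$$I_\gamma\Pi_{j_0}B+\sum_{j_0<j\le j_1}\ \sum_{i\text{ sampled at level }j}\frac{N_j}n\,b_{j,i}\,a_{j,i}(\gamma).$$
Truncation and rounding contribute $O(n^{-r/D}+np^{-s})=O(n^{-\beta(0)})$. Put $v_j=2^{j(D/2-r)}n^{-1/2}$, which is $\lesssim n^{-\beta(0)}$ on this range of levels. By (3) and (4), the summands at level $j$ are $O(v_j)$ and have total variance $O(v_j^2)$. By Bernstein's inequality, the expected maximum error over any $n^{O(1)}$ curves in $Q$, chosen independently of the samples, is $O(n^{-\beta(0)}\log^2n)$.

The decoder constructs such curves from the nodal values alone. By a fixed rule it picks $\widetilde B\in\mathcal B$ matching those values within $p^{-s}$. This rule is Borel, since the code takes finitely many values. With $\sigma=2^{-j_0}$, interpolation gives $|B-\widetilde B|\lesssim\sigma^r$ and $|\nabla(B-\widetilde B)|\lesssim\sigma^{r-1}$ on $Q$. The candidates solve $\ddot\gamma=\nabla\widetilde B$ from $x_0$, with initial velocities on a $\sigma^{r-1}$-grid of $[-R,R]^D$. Candidates that leave $Q$ are discarded.

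By Grönwall's inequality, one candidate is within $O(\sigma^{r-1})$ in $C^1$ of an optimal trajectory. The first variation vanishes at the optimum, so this candidate has excess cost $O(\sigma^{2r-2})=O(n^{-\beta(0)})$. Return the candidate of least estimated cost. For every task, its expected excess cost over the sampled indices is $O(n^{-\beta(0)}\log^2n)$. Averaging over $\nu$ shows that some fixed choice of indices achieves this bound. ∎

## 6 Related Works

**Amortized control and operator learning.** The control model and the architecture come from [1]. Lanthaler, Mishra and Karniadakis [13] analyze the encoding error of DeepONets through reconstruction of the input. Uniform reconstruction of a $C^r$ field on $Q$ from a continuous code has optimal rate $p^{-r/(D+1)}$ [5]. Theorem 1 shows that control needs polynomially less information than reconstruction. Pan, Castellano, Shen and Mallada [14] bound a different resource, the number of stored warm starts in convex parametric optimization.

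**Latent dimension of set networks.** The form (1) is that of Deep Sets [2]. Wagstaff et al. [3] and Syed, Nambiar and Siegel [4] prove topological lower bounds on the latent dimension needed to approximate all symmetric functions. Our bounds give matching rates for one control problem, and Theorem 1 already applies with two components. Separate encoding is also a form of communication, studied with smooth messages by Abelson [15] and for convex optimization by Tsitsiklis and Luo [16].

**Widths and sampling.** Several of our methods have earlier sources.

- Lemma 1 follows Kashin's use of random subspaces across scales [7].
- Borsuk–Ulam bounds for continuous codes appear in DeVore, Howard and Micchelli [5]. Siegel [6] strengthens them using nonlinear odd maps of spheres, as we do in Lemma 4.
- The overlap count in Lemma 3 is modeled on Córdoba's Kakeya argument [11].
- The estimator in Theorem 3 is a multilevel Monte Carlo method in the style of Heinrich and Sindambiwe [12].

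To our knowledge, the new elements are the reduction of separate encoding to path integrals, the detour construction showing that the entropy of the curves is actually paid, and the resulting rates.

## 7 Conclusion

For single-integrator navigation among moving $C^r$ obstacles under Assumption 1, the pooled architecture has a scaling law in its code dimension that does not involve intrinsic dimension. Its exponent is exactly $\beta(1/(r+1))$. Replacing the mean by another aggregator leaves this exponent unchanged. Encoding the components jointly raises it to $r/D$ when $r(D-1)\ge2D$.

We have not determined the network sizes or sample sizes needed to attain these rates. The corresponding laws for stationary obstacles and for nonlinear dynamics also remain open.
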